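# Matching the Regret Rate of a Ranking Oracle Using Unequal Review

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential review, due to Zhang, Schoenebeck and Su, makes it optimal for an author to rank her own submissions honestly. In their simulations it falls short of an oracle that is simply told the ranking. We determine how much of this gap can be closed when the conference chooses how many reviews each paper gets. We study worst-case regret for one author who knows the qualities of her $n$ papers, with qualities in $[-1,1]$ and independent standard Gaussian review noise. The conference has $m$ reviews and may give at most $J$ to any paper, where $J\le m\le nJ$.

The oracle's optimal regret is $\Theta(n/\sqrt m)$ for every $J$. For truthful mechanisms in which a higher score never hurts, we prove that the optimal regret is
$$\Theta\Big(n\big/\sqrt{J\log(2m/J)}\Big).$$
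The upper bound uses one review phase, and the lower bound allows any number. In particular, without a cap ($J=m$), a truthful sequential mechanism attains the oracle's rate. No truthful mechanism can attain that rate unless it may spend a constant fraction of the budget on a single paper.

## 1 Introduction

An author with several submissions often knows which of them are best, while the conference sees only a few noisy scores. The isotonic mechanism of Su [13] asks her for a ranking and uses it to correct the scores. It is truthful when her utility is convex in the corrected scores. An author who counts acceptances can manipulate it by ranking strong papers below weak ones.

Zhang, Schoenebeck and Su [15] solve this incentive problem with *sequential review*. Papers are considered in the reported order, and poor scores can end the process. They prove truthfulness under monotonicity conditions. They then compare their mechanism with parallel review, which judges each paper separately, and with an oracle that runs the isotonic mechanism on the true ranking. In their simulations, sequential review recovers upwards of 40% of the difference between the two. They treat the oracle as out of reach, and they close by asking how many phases a conference should run and how many reviews each paper should receive.

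We show that, for worst-case regret, the distance to the oracle is governed by that last choice. If every paper gets one review, monotone truthful mechanisms improve on parallel review by a factor of only $\Theta(\sqrt{\log n})$, whereas the oracle gains $\Theta(\sqrt n)$. If the same $n$ reviews may be distributed unequally, a truthful sequential mechanism gains $\Theta(\sqrt n)$ as well.

The reason is as follows. When the ranking is known to be true, neighboring papers have similar qualities, so their scores can be pooled. A strategic author can interleave good and bad papers so that the pooled scores look acceptable. Repeated reviews of *one* paper cannot be diluted in this way. Only a few papers need such treatment, because slightly bad papers do substantial damage only when there are many of them.

### 1.1 Contributions and Results

All results use the model described in the abstract and defined in Section 3. Call a mechanism *monotone* if raising a score never causes a rejection. Call it *sequential* if a paper's acceptance probability does not depend on the papers ranked below it. With budget $m$ and per-paper cap $J$, where $J\le m\le nJ$, we obtain the following rates.

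| Class of mechanisms | Optimal worst-case regret |
|---|---|
| True ranking supplied by an oracle | $\Theta(n/\sqrt m)$ |
| Truthful, no cap ($J=m$) | $\Theta(n/\sqrt m)$ |
| Truthful and monotone | $\Theta\big(n/\sqrt{J\log(2m/J)}\big)$ |
| Truthful | $\Omega\big(n/(mJ)^{1/4}\big)$ |

**Reaching the oracle in one phase.** Our *inverse-square mechanism* checks about $\sqrt m$ randomly chosen papers and spends about $m\log(k+1)/k^2$ reviews on the $k$th check. It accepts the papers ranked above the first failure. It is truthful and has regret $O(n/\sqrt m)$ (Theorem 4.3). Up to a constant, no mechanism does better, even with honest authors and unlimited phases.

**The cost of a cap.** For monotone mechanisms we prove matching bounds for every cap (Theorems 4.4 and 5.2). The price of truthfulness has order $\sqrt{N/\log(2N)}$, where $N=m/J$. The case $J=1$, $m=n$ shows that the simplest mechanism of [15], with a suitable threshold, already has the best rate in this class. Without monotonicity, the oracle's rate still requires $J=\Omega(m)$ (Theorem 5.4).

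**An inverse-square law.** Consider any truthful, monotone, sequential mechanism with regret $O(n/\sqrt m)$. For each $k$ up to a small constant times $\min(n,\sqrt m)$, there is an input on which, with constant probability, it gives $k$ papers $\Omega(m/(k^2\log(k+1)))$ reviews each (Theorem 6.1). Within this class, our allocation is therefore minimal up to logarithmic factors in $k$.

## 2 Related Works

The closest work is [15]. We use its utility model, and our stopping rule is that of its naive sequential mechanism. That paper evaluates conference utility by simulation and does not bound regret. Su [13] shows that convexity is necessary for the isotonic mechanism to be truthful in his setting. Wen et al. [14] use the isotonic mechanism for best paper awards and dispense with convexity when the quota is one. We allow any number of acceptances and treat the allocation of reviews as part of the design.

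Rankings and quotas are standard tools for linking decisions without payments [2, 7, 9]. Other work gives the principal a costly or limited ability to verify claims exactly [3, 5]. In our problem verification is noisy, and the principal chooses its precision for each item.

Two ideas come from outside mechanism design. Testing a few items precisely and many items coarsely is Levin's work investment strategy; see [8] and the refinement in [4]. Our schedule of checks follows this idea. Jamieson, Haas and Recht [10] show, for the most biased coin problem, that sampling all coins equally can be quadratically wasteful, because a mixture of nearby distributions is hard to tell from a single distribution. Theorem 5.4 uses an adaptive Gaussian version of their comparison; see also [11] for adaptive lower bounds on coin mixtures. The tight bound for monotone mechanisms needs a different argument, based on a coupling.

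The value of additional phases in selection without strategic behavior is studied in [1, 6].

## 3 Model

An author has $n$ papers with qualities $1\ge q_1\ge\dots\ge q_n\ge-1$. She knows these qualities, as in Sections 5 and 6 of [15]. She reports an ordering, and the mechanism identifies papers only by their reported positions. We write $x_i$ for the quality in position $i$, so the truthful report gives $x=q$.

The $t$th review of position $i$ returns $r_{i,t}=x_i+\xi_{i,t}$, where the $\xi_{i,t}$ are independent standard Gaussians. We think of the table $(r_{i,t})$ as drawn in advance. Using an independent random seed, the mechanism adaptively reads the first $\tau_i$ entries of each row $i$ and then chooses which papers to accept.

A mechanism has *budget* $m$ if $\sum_i\tau_i\le m$ always, and *cap* $J$ if $\max_i\tau_i\le J$ always. Both are positive integers. It has *one phase* if the $\tau_i$ depend only on the seed. We write $\tau_{(k)}$ for the $k$th largest of the $\tau_i$.

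Let $A_i(x)$ be the probability that position $i$ is accepted. The author's utility is $\sum_i u(x_i)A_i(x)$ for a nonnegative, nondecreasing reward $u$. A mechanism is *truthful* if $x=q$ maximizes this utility over all orderings, for every $q$ and $u$.

The conference's utility is the total quality accepted. Its *regret* is the largest expected shortfall from accepting exactly the positive papers:
$$\operatorname{Reg}=\sup_q\Big[\sum_{i:q_i>0}q_i\big(1-A_i(q)\big)+\sum_{i:q_i<0}|q_i|\,A_i(q)\Big].$$

**Definition 1.** A mechanism is *sequential* if each $A_i(x)$ depends only on $x_1,\dots,x_i$. It is *monotone* if, for every seed, raising entries of the score table never removes a paper from the accepted set.

Every mechanism in the framework of [15] is sequential with cap $1$. Those satisfying the hypothesis of their Theorem 4.1 are monotone whenever the review states are ordered by a real-valued index, as in their examples. To see this, sample each state transition by applying its quantile function to a uniform variable, and make each review and acceptance decision by comparing its probability with another uniform variable.

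Our benchmark drops the truthfulness requirement but still evaluates regret at the true ranking.

**Proposition 3.1.** *Every mechanism with budget $m$, truthful or not, has $\operatorname{Reg}\ge n/(8\sqrt m)$. If $m\le nJ$, some monotone one-phase mechanism with budget $m$ and cap $J$, not required to be truthful, has $\operatorname{Reg}\le 8n/\sqrt m$.*

The standard proof is in Appendix A. For $m=n$, the upper bound is attained by the isotonic oracle of [15] with threshold zero.

Below, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\mathbf 1$ is the all-ones vector.

## 4 Truthful Spot-Check Mechanisms

We first define a family of truthful mechanisms and give a sufficient condition for low regret. We then construct two members of the family.

### 4.1 The Spot-Check Framework

**Definition 2.** A *check* $(N,d,b)$ selects $N$ distinct positions uniformly at random and orders $d$ new reviews of each. A selected paper *fails* if the average of these scores is below $-b$. A *spot-check mechanism* runs a fixed list of checks independently. It accepts position $i$ exactly when no paper in positions $1,\dots,i$ fails a check.

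These mechanisms are monotone and sequential, and they have one phase. They can also be run paper by paper, stopping at the first failure.

**Proposition 4.1.** *Every spot-check mechanism is truthful. This holds for any i.i.d. review noise.*

*Proof.* Positions are selected uniformly, so $A_i(x)$ is a symmetric function of $x_1,\dots,x_i$. It is also nondecreasing in each of them. Hence $A_i(x)\le A_i(q)$ for every ordering $x$ of $q$. Since $u\ge0$ and $A_1(q)\ge\dots\ge A_n(q)$, the rearrangement inequality gives
$$\sum_i u(x_i)A_i(x)\le\sum_i u(x_i)A_i(q)\le\sum_i u(q_i)A_i(q).\qquad\square$$

### 4.2 A Sufficient Condition for Low Regret

A selected paper of quality $v$ fails the check $(N,d,b)$ with probability $\Phi(-\sqrt d\,(v+b))$. Define the *failure intensity*
$$H(v)=\sum_{\text{checks }(N,d,b)}N\,\Phi\big(-\sqrt d\,(v+b)\big).$$
This function is nonincreasing, and a paper of quality $v$ incurs $H(v)/n$ failures in expectation.

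**Lemma 4.2.** *Let $s>0$. Suppose that $vH(v)\le 2/s$ for $v\in[0,1]$, and that $H(v)\ge(s|v|-1)/2$ for $v\in[-1,0]$. Then $\operatorname{Reg}\le4n/s$.*

The second condition says that a bad paper's risk of ending the process grows in proportion to the harm it would do. The total harm can then be charged to the total probability of stopping.

*Proof.* If $q_i>0$, a union bound gives
$$1-A_i(q)\le\sum_{j\le i}H(q_j)/n\le H(q_i).$$
Each positive paper therefore contributes at most $2/s$.

For the negative papers, consider one check with failure probability $p(\cdot)$. By Maclaurin's inequality, the expected product of a uniformly random $N$-subset of nonnegative numbers is at most the $N$th power of their mean. So this check produces no failure in the first $i$ positions with probability at most $\big(1-\frac1n\sum_{j\le i}p(q_j)\big)^N$.

Put $h_j=H(q_j)/n$. Multiplying over the independent checks gives $A_i(q)\le e^{-(h_1+\dots+h_i)}$, and hence
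$$\sum_i h_iA_i(q)\le\int_0^\infty e^{-y}\,dy=1.$$
For $q_i<0$ we have $|q_i|\le 1/s+2nh_i/s$. The negative papers thus contribute at most $1/s$ each, plus $2n/s$ in total. Adding the contributions proves the lemma. $\square$

### 4.3 The Inverse-Square Mechanism

Fix a positive integer $s$. The *inverse-square mechanism* runs the checks
$$\Big(1,\ d_k,\ \frac ks\Big),\qquad d_k=\Big\lceil\frac{6s^2\ln(k+1)}{k^2}\Big\rceil,\qquad k=1,\dots,s.$$
The first check is precise enough to notice a quality of $-1/s$. Later checks are cheaper and look for worse papers.

**Theorem 4.3.** *The inverse-square mechanism is truthful, has budget $14s^2$, and has $\operatorname{Reg}\le4n/s$. It always satisfies $\tau_{(k)}=O(s^2\ln(k+1)/k^2)$. Consequently, for all $n$ and $m$, some truthful, monotone, sequential, one-phase mechanism with budget $m$ has $\operatorname{Reg}\le30n/\sqrt m$.*

*Proof.* Truthfulness follows from Proposition 4.1. Let $p_k(v)$ be the failure probability in check $k$.

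If $v\le-k/s$, then $p_k(v)\ge1/2$. Thus $H(v)\ge\lfloor s|v|\rfloor/2$ on $[-1,0]$.

For $v\ge0$, put $y=sv/k$. The Gaussian tail bound gives
$$p_k(v)\le (k+1)^{-3(1+y)^2}\le(k+1)^{-3}\,2^{-6y}.$$
Since $y2^{-6y}\le1$,
$$v\sum_{k=1}^s p_k(v)\le\frac1s\sum_{k\ge1}\frac{k}{(k+1)^3}\le\frac1s.\tag{1}$$
Lemma 4.2 now gives the regret bound.

The function $\ln(y+1)/y^2$ decreases on $[1,\infty)$ and has integral $2\ln2$ there. Hence $\sum_kd_k\le s+18s^2\ln2\le14s^2$. This also bounds $\tau_{(1)}$.

For $k\le s$ we have
$$d_k\le12s^2\ln(k+1)/k^2.\tag{2}$$
Now let $k\ge2$ and $h=\lfloor k/2\rfloor$. At least $k-h$ of the $k$ most reviewed papers are missed by the first $h$ checks. Therefore
$$(k-h)\,\tau_{(k)}\le\sum_{h<j\le s}d_j=O\big(s^2\ln(h+1)/h\big),$$
which gives the bound on $\tau_{(k)}$.

For the last claim, take $s=\lfloor\sqrt{m/14}\rfloor$ if $m\ge14$. Otherwise reject every paper, which has regret at most $n$. $\square$

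### 4.4 The Capped Mechanism

A cap rules out the most precise checks. We replace the first $N\approx m/J$ of them by a single check of $N$ papers, with about $J/2$ reviews each. Its threshold lies in the Gaussian tail, where a small change in quality changes the failure probability by a large factor.

**Theorem 4.4.** *There is an absolute constant $C$ such that, whenever $J\le m\le nJ$, some truthful, monotone, sequential, one-phase mechanism with budget $m$ and cap $J$ has*
$$\operatorname{Reg}\le\frac{Cn}{\sqrt{J\ln(2m/J)}}.$$

The proof is in Appendix B. For $J=1$ and large $m=n$, the construction is the naive mechanism of [15] with acceptance threshold about $-\sqrt{2\ln n}$.

## 5 Limits of Truthful Review

We now allow any number of phases. We first show that a truthful mechanism with low regret must distinguish uniformly good papers from a shuffle of good and bad ones. We then bound the reviewing that this requires.

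### 5.1 Mixed Blocks

Let $B$ be an interval of positions, let $0<\delta\le1/7$, and let $\beta\in\{3,7\}$. The random vector $x^{B,\beta}$ equals $\delta$ outside $B$. Inside $B$, its entries are independent and uniform on $\{-\delta,\beta\delta\}$. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when every paper has quality $\delta$.

**Lemma 5.1.** *Suppose that a mechanism is truthful and $\operatorname{Reg}\le\delta|B|/8$. Suppose also that it is sequential or that $B=\{1,\dots,n\}$. Then some $i\in B$ satisfies*
$$A_i(\delta\mathbf 1)-\mathbb E\,A_i(x^{B,\beta})\ge\tfrac14 .$$

*Proof.* Write $B=\{a+1,\dots,a+w\}$. The regret bound at $\delta\mathbf 1$ gives
$$\sum_{i\le a+w}A_i(\delta\mathbf 1)\ge a+w-w/8.\tag{3}$$

Obtain $y$ from $x^{B,\beta}$ by changing the entries after $B$ to $-1$. Consider an author with these papers whose reward is $1$ for qualities above $-1$ and $0$ otherwise. By the assumption on the mechanism or on $B$, reporting the order $y$ earns her
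$$\sum_{i\le a}A_i(\delta\mathbf 1)+\sum_{i\in B}A_i(x^{B,\beta}).$$

If she reports truthfully, the regret bound allows at most $w/8$ expected acceptances of papers of quality $-\delta$. Her truthful utility is therefore at most her number of positive papers plus $w/8$. Applying truthfulness and averaging over $x^{B,\beta}$ gives
$$\sum_{i\le a}A_i(\delta\mathbf 1)+\sum_{i\in B}\mathbb E\,A_i(x^{B,\beta})\le a+w/2+w/8.\tag{4}$$
Subtract (4) from (3) and divide by $w$. $\square$

### 5.2 Monotone Mechanisms

**Theorem 5.2.** *Every truthful monotone mechanism with budget $m$ and cap $J\le m$ has*
$$\operatorname{Reg}\ge\frac{n}{256\sqrt{J\ln(8m/J)}}.$$

This matches Theorem 4.4 up to a constant factor.

The idea is to use a mixed block with mean quality $3\delta$. Such a block may be easy to distinguish from a uniform one, but its scores are typically higher, and a monotone mechanism cannot penalize that. The mechanism must instead find an individual paper whose expected quality, given its reviews, has fallen to $\delta$. The next lemma shows that this is unlikely without deep reviewing.

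**Lemma 5.3.** *Let $D>0$ be a real number with $1024\,\delta^2D\le1$. For every monotone mechanism with a finite budget and every position $i$,*
$$A_i(\delta\mathbf 1)-\mathbb E\,A_i(x^{B,7})\le\mathbb P_0\Big(\max_{j\in B}\tau_j>D\Big)+\frac2D\exp\Big(-\frac1{1024\,\delta^2D}\Big)\sum_{j\in B}\mathbb E_0\tau_j .$$

*Proof.* We use the innovation theorem [12, Chapter 7] in the following form. Let $Z(t)=Xt+G(t)$, where $X$ is bounded and $G$ is an independent standard Brownian motion. Put $\mu(t)=\mathbb E[X\mid Z(t'),\,t'\le t]$. Then $W(t)=Z(t)-\int_0^t\mu(t')\,dt'$ is a standard Brownian motion in the filtration of $Z$.

**Step 1: coupling the tables.** For each $j\in B$, take an independent copy $(Z_j,\mu_j,W_j)$ with $X$ uniform on $\{-\delta,7\delta\}$. Bayes' rule gives
$$\mu_j(t)=3\delta+4\delta\tanh\big(4\delta\,(Z_j(t)-3\delta t)\big).\tag{5}$$
Define row $j$ of two score tables by
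$$r_{j,t}=\delta+W_j(t)-W_j(t-1),\qquad r'_{j,t}=Z_j(t)-Z_j(t-1).$$
Outside $B$, give both tables the same independent $\mathcal N(\delta,1)$ entries. Then $r$ is a score table for $\delta\mathbf 1$, and $r'$ is a score table for $x^{B,7}$.

The process $\mu_j$ is continuous and starts at $3\delta$. Let $\rho_j$ be the first time it equals $\delta$, with $\rho_j=\infty$ if it never does. For integers $t\le\rho_j$,
$$r'_{j,t}-r_{j,t}=\int_{t-1}^t(\mu_j(t')-\delta)\,dt'\ge0 .$$

**Step 2: using monotonicity.** Fix the seed, run the mechanism on $r$, and let $\tau_j$ be the resulting review counts. Suppose that $\tau_j\le\rho_j$ for all $j\in B$. The entrywise minimum of $r$ and $r'$ then agrees with $r$ on every entry that was read, so it produces the same run and the same accepted set. By monotonicity, those papers are also accepted on $r'$.

The left side of the lemma is therefore at most
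$$\mathbb P_0\Big(\max_{j\in B}\tau_j>D\Big)+\sum_{j\in B}\mathbb P(E_j),\qquad E_j=\{\rho_j\le\min(\tau_j,D)\}.$$

**Step 3: bounding $\mathbb P(E_j)$.** Put $a=1/(16\delta)$. On $E_j$, equation (5) and the inequality $\operatorname{artanh}(1/2)>1/2$ give $Z_j(\rho_j)-3\delta\rho_j\le-1/(8\delta)$. Since $\mu_j\ge\delta$ up to time $\rho_j$,
$$W_j(\rho_j)\le-\frac1{8\delta}+2\delta D\le-a .$$

Enlarge the filtration of $Z_j$ by including the seed and all other rows at time zero. The process $W_j$ remains a Brownian motion. Moreover, $\tau_j$ is a stopping time: given the seed and the other rows, the first $t$ entries of row $j$ determine whether entry $t+1$ is ever requested.

Let $\sigma=\min(\rho_j,\tau_j,D)$, $\theta=a/D$, and $z=a^2/D\ge4$. Optional stopping for the martingale $\cosh(\theta W_j(t))e^{-\theta^2t/2}$ gives
$$\mathbb E\big[(\cosh(\theta W_j(\sigma))-1)\,e^{-\theta^2\sigma/2}\big]=\mathbb E\big[1-e^{-\theta^2\sigma/2}\big]\le\frac{z}{2D}\,\mathbb E_0\tau_j .$$
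The variable inside the first expectation is nonnegative, and on $E_j$ it is at least $(\cosh z-1)e^{-z/2}$. Hence
$$\mathbb P(E_j)\le\frac{ze^{-z/2}}{(1-e^{-z})^2}\cdot\frac{\mathbb E_0\tau_j}{D}\le2e^{-z/4}\,\frac{\mathbb E_0\tau_j}{D},$$
where we used $ze^{-z/4}\le4/e$ and $z\ge4$. Finally, $z/4=1/(1024\,\delta^2D)$. $\square$

*Proof of Theorem 5.2.* Let $\varepsilon>0$ satisfy $\operatorname{Reg}\le\varepsilon n$. It suffices to show that $\varepsilon\ge1/(256\sqrt{J\ln(8m/J)})$. This is immediate if $\varepsilon>1/56$, so assume otherwise and put $\delta=8\varepsilon$.

If $1024\,\delta^2J\le1$, apply Lemmas 5.1 and 5.3 with $B=\{1,\dots,n\}$ and $D=J$. They give
$$\frac14\le\frac{2m}{J}\exp\Big(-\frac1{1024\,\delta^2J}\Big),$$
so $1024\,\delta^2J\ge1/\ln(8m/J)$. This last inequality also holds if $1024\,\delta^2J>1$. Substituting $\delta=8\varepsilon$ completes the proof. $\square$

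### 5.3 Non-monotone Mechanisms

A mechanism that is not monotone can penalize an author whose scores are unusually dispersed. Even this does not remove the need to concentrate reviews.

**Theorem 5.4.** *Every truthful mechanism with budget $m$ and cap $J$ has*
$$\operatorname{Reg}\ge \frac{n}{56\,(mJ)^{1/4}}.$$
*In particular, $\operatorname{Reg}\le Cn/\sqrt m$ requires $J\ge m/(56C)^4$.*

The proof, in Appendix C, uses a mixed block with mean exactly $\delta$. The information available to detect such a block is controlled by $\sum_i\tau_i^2$ rather than by $\sum_i\tau_i$.

## 6 The Inverse-Square Law

Theorem 5.4 concerns the most reviewed paper. A sequential mechanism faces a further constraint. It cannot punish a mixed block by rejecting the papers above it, so it must examine every sufficiently long stretch of the ranking.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Suppose that a truthful, monotone, sequential mechanism has budget $m$ and $\operatorname{Reg}\le\varepsilon n$, where $\varepsilon>0$. For every positive integer $k\le c\min(n,1/\varepsilon)$, there is a $\delta\in(0,1)$ such that, when all papers have quality $\delta$,*
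$$\mathbb P_0\Big(\tau_{(k)}\ge\frac{c}{\varepsilon^2k^2\ln(2+km\varepsilon^2)}\Big)\ge\frac1{15}.$$

For $\varepsilon=C/\sqrt m$ with $C$ fixed, the threshold has order $m/(k^2\ln(k+1))$. By Theorem 4.3, the oracle's rate is attainable with $\tau_{(k)}=O(m\ln(k+1)/k^2)$ for all $k$ at once. The two bounds differ by a factor of order $\ln^2(k+1)$.

*Proof.* Put $K=16k$ and $\delta=16K\varepsilon$. For small enough $c$, we have $K\le n$ and $\delta\le1/7$. Choose $K$ disjoint intervals of length $\lfloor n/K\rfloor\ge n/(2K)$. Each satisfies the hypothesis of Lemma 5.1. Set
$$y=2\ln\big(e+2^{14}m\delta^2/K\big),\qquad D=\frac1{1024\,\delta^2y}.$$

Let $X$ count the intervals that contain a paper with more than $D$ reviews. Combine Lemmas 5.1 and 5.3, sum over the intervals, and use $ye^{-y}\le e^{-y/2}$:
$$\frac K4\le\mathbb E_0X+2048\,m\delta^2\,ye^{-y}\le\mathbb E_0X+\frac K8 .$$
Since $X\le K$, it follows that $\mathbb P_0(X\ge K/16)\ge1/15$. On this event, $\tau_{(k)}>D$.

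Finally, $\delta=256k\varepsilon$ and $y=2\ln(e+2^{26}km\varepsilon^2)=O(\ln(2+km\varepsilon^2))$. Thus $D$ is at least the stated threshold when $c$ is small enough. $\square$

## 7 Limitations, Discussions, and Future Work

**The author's information.** We assume that the author knows her qualities. The bound on accepted negative quality in the proof of Lemma 4.2 holds for any reported order. The bound on rejected positive quality does not, since a misplaced bad paper can stop the process early. We make no regret claim for authors with noisy signals.

**Scale and fairness.** Our constants are large, and the results do not prescribe a policy for an author with five papers. The inverse-square mechanism may accept many papers unread, and it relies on repeated reviews being independent. It is better suited to settings with many items and cheap measurements, such as the content platforms discussed in [15]. For a conference, Theorems 5.2 and 5.4 quantify the cost of reviewing all papers equally.

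**Phases.** Extra phases improve worst-case regret by at most a constant factor in two cases: for truthful mechanisms without a cap, and for truthful monotone mechanisms under any cap. This conclusion assumes noise on the same scale as the range of qualities. Phases may still help on particular inputs or when reviews are nearly noiseless.

**Remaining gaps.** We show that Theorem 5.4 is tight only when $J=\Theta(m)$. We also leave the logarithmic gap in Section 6 unresolved.

## 8 Conclusion

In the Gaussian model with an informed author, truthful sequential review can match the worst-case regret rate of a ranking oracle, with the same budget and one phase. Any truthful mechanism that does so must be able to spend a constant share of the budget on one paper. For monotone mechanisms, a cap of $J$ reviews per paper makes the optimal regret $\Theta(n/\sqrt{J\log(2m/J)})$.

## References

[1] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

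[2] I. Ball and D. Kattwinkel. Quota mechanisms: Finite-sample optimality and robustness. arXiv preprint, 2023.

[3] E. Ben-Porath, E. Dekel, and B. L. Lipman. Optimal allocation with costly verification. *American Economic Review*, 2014.

[4] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.

[5] G. Carroll and G. Egorov. Strategic communication with minimal verification. *Econometrica*, 2019.

[6] V. Cohen-Addad, F. Mallmann-Trenn, and C. Mathieu. Instance-optimality in the noisy value- and comparison-model. arXiv:1806.08182.

[7] A. Frankel. Aligned delegation. *American Economic Review*, 2014.

[8] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[9] M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

[10] K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. *NIPS*, 2016. See also arXiv:1603.08037.

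[11] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

[12] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I: General Theory*. Springer, second edition, 2001.

[13] W. J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. *NeurIPS*, 2021. Extended version: arXiv:2206.08149.

[14] G. G. Wen, B. Su, N. Collina, Z. Deng, and W. Su. Recommending best paper awards for ML/AI conferences via the isotonic mechanism. arXiv:2601.15249.

[15] Y. Zhang, G. Schoenebeck, and W. Su. Eliciting honest information from authors using sequential review. arXiv:2311.14619.

## Appendix A: The Ranking Oracle

*Proof of Proposition 3.1.*

**Lower bound.** Let $\delta=1/(2\sqrt m)$ and compare the inputs $\delta\mathbf 1$ and $-\delta\mathbf 1$. By the chain rule, the Kullback–Leibler divergence between the two runs is at most $2m\delta^2$. Pinsker's inequality gives $A_i(\delta\mathbf 1)-A_i(-\delta\mathbf 1)\le1/2$ for each $i$. The regrets on the two inputs therefore sum to at least $n\delta/2$, so one of them is at least $n/(8\sqrt m)$.

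**Upper bound.** Let $w=\lceil n/m\rceil$, $M=\lfloor n/w\rfloor$, and $d=\max(1,\lfloor m/n\rfloor)$. Review positions $w,2w,\dots,Mw$ exactly $d$ times each. This respects the budget and the cap.

Let $K\in\{0,\dots,M\}$ be the largest index maximizing the partial sums of the $M$ average scores, and accept the first $Kw$ papers. Raising a score cannot decrease $K$, so the mechanism is monotone. When $w=1$, it thresholds isotonic regression at zero, because the fitted values are the slopes of the least concave majorant of the partial sums.

Let $K^*$ maximize the partial sums of the sampled qualities, and let $S_k$ be the partial sums of the averaged noise. By the choice of $K$, the shortfall on the sampled papers is at most $S_K-S_{K^*}$. Since $K^*$ is deterministic, Lévy's maximal inequality bounds the expected shortfall by
$$\mathbb E\max_kS_k\le\mathbb E|S_M|\le\sqrt{M/d}.$$

If $m\ge n$, every paper is sampled, and this is at most $\sqrt2\,n/\sqrt m$.

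If $m<n$, replace the qualities in each group of $w$ positions by the group's sampled quality. Since $q$ is sorted and lies in $[-1,1]$, this changes the qualities by at most $2w$ in total. For fixed decisions, each paper's contribution to regret is $1$-Lipschitz in its quality. The leftover papers contribute at most $w$. Using $w\le2n/m$, we get $\operatorname{Reg}\le w(\sqrt m+3)\le8n/\sqrt m$. $\square$

## Appendix B: Proofs in Section 4

*Proof of Theorem 4.4.* Let $N=\lfloor m/J\rfloor\le n$, and let $N_0$ be a sufficiently large absolute constant. If $N<N_0$, apply Theorem 4.3 with budget $J$. This suffices because $\ln(2m/J)$ is then bounded.

Now assume $N\ge N_0$. Put $d=\lceil J/2\rceil$, define $z$ by $\Phi(-z)=1/N$, and let $s=\lfloor z\sqrt d\rfloor$. For large $N_0$ we have $1\le\ln N\le z^2\le2\ln N$, so $s=\Omega(\sqrt{J\ln N})$. Run the check $(N,d,z/\sqrt d)$ together with the inverse-square checks $(1,d_k,k/s)$ for $N<k\le s$. There may be no checks of the second kind.

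**Budget and cap.** By (2), the inverse-square checks use at most
$$24J\ln N\sum_{k>N}\frac{\ln(k+1)}{k^2}=J\cdot O\Big(\frac{\ln^2N}{N}\Big)$$
reviews. For large $N_0$ this is at most $J/2$. The number of reviews is an integer, so it is at most $\lfloor J/2\rfloor$. Each paper therefore gets at most $d+\lfloor J/2\rfloor=J$ reviews, and the total is at most $Nd+\lfloor J/2\rfloor\le NJ\le m$.

**Positive qualities.** The first check has intensity
$$H_0(v)=\frac{\Phi(-z-\sqrt d\,v)}{\Phi(-z)}.$$
For $y\ge0$ we have $\Phi(-z-y)\le e^{-zy}\Phi(-z)$. Hence $vH_0(v)\le1/(z\sqrt d)\le1/s$ for $v\ge0$. Together with (1), this gives $vH(v)\le2/s$.

**Negative qualities.** Let $v\in[-1,0]$ and $y=\sqrt d\,|v|$. If $y\le z$, then
$$\Phi(-z+y)\ge y\varphi(z)\ge yz\,\Phi(-z),$$
so $H_0(v)\ge s|v|$. If $y>z$, then $H_0(v)\ge N/2$. In both cases $H_0(v)\ge\frac12\min(s|v|,N)$. The remaining checks add at least $\frac12\max(0,\lfloor s|v|\rfloor-N)$. Thus $H(v)\ge(s|v|-1)/2$.

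Proposition 4.1 gives truthfulness, and Lemma 4.2 gives $\operatorname{Reg}\le4n/s=O(n/\sqrt{J\ln(2m/J)})$. $\square$

## Appendix C: Proofs in Section 5

*Proof of Theorem 5.4.* Let $\varepsilon>0$ satisfy $\operatorname{Reg}\le\varepsilon n$. We must show that $\varepsilon\ge1/(56(mJ)^{1/4})$, so we may assume $\varepsilon\le1/56$. Put $\delta=8\varepsilon$ and $B=\{1,\dots,n\}$.

Let $P_0$ and $P_1$ be the joint laws of the seed and the observed scores under $\delta\mathbf 1$ and $x^{B,3}$, respectively. Lemma 5.1 and Pinsker's inequality give $\mathrm{KL}(P_0\|P_1)\ge1/8$.

Let $S_j=\sum_{t\le\tau_j}(r_{j,t}-\delta)$. Under $P_1$, the qualities are independently $\delta\pm2\delta$. The mechanism's choices are determined by the seed and the earlier scores, so
$$\frac{dP_1}{dP_0}=\prod_{j}\cosh(2\delta S_j)\,e^{-2\delta^2\tau_j}.$$

As in Lemma 5.3, $\tau_j$ is a bounded stopping time for row $j$, given the seed and the other rows. For a standard Gaussian random walk $S(t)$, both $S(t)^2-t$ and $S(t)^4-6tS(t)^2+3t^2$ are martingales. Optional stopping and the Cauchy–Schwarz inequality give
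$$\mathbb E_0S_j^2=\mathbb E_0\tau_j,\qquad\mathbb E_0S_j^4\le6\,\mathbb E_0[\tau_jS_j^2]\le6\sqrt{\mathbb E_0\tau_j^2\cdot\mathbb E_0S_j^4}.$$
Hence $\mathbb E_0S_j^4\le36\,\mathbb E_0\tau_j^2$.

Using $\ln\cosh y\ge y^2/2-y^4/12$, which holds for all real $y$, we obtain
$$\frac18\le\mathrm{KL}(P_0\|P_1)\le\sum_j\mathbb E_0\Big[2\delta^2\tau_j-2\delta^2S_j^2+\tfrac43\delta^4S_j^4\Big]\le48\,\delta^4\,\mathbb E_0\sum_j\tau_j^2\le48\,\delta^4mJ .$$
Therefore $\varepsilon=\delta/8\ge1/\big(8(384\,mJ)^{1/4}\big)\ge1/\big(56(mJ)^{1/4}\big)$. $\square$
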